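\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ex}[1]{\mathsf{E}\left[\,#1\,\right]}
\newcommand{\var}{\mathsf{var}\,}
\newcommand{\eps}{\varepsilon}

\title{Asymptotic behaviour of mixed power variations:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dozzi, Mishura and Shevchenko on the weak limits of mixed power variations of a Wiener process and an independent fractional Brownian motion. It uses only Isserlis' formula and the method of moments, and treats all cases, including the logarithmic and the Rosenblatt ones, by summation over a tree. It also yields convergence of all moments and corrects three constants in the original statement.
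\end{abstract}

\noindent\textbf{MSC 2020:} 60G22, 60F05, 60G15, 62M09

\section{Introduction}

Let $B^H$ be a fractional Brownian motion (fBm) with Hurst parameter $H\in(0,1)$, that is, a centered Gaussian process with $B_0^H=0$ and $\ex{(B_t^H-B_s^H)^2}=\abs{t-s}^{2H}$. Adding an independent Wiener process $W$ gives the mixed model
\begin{equation}\label{model}
M_t^H=aB_t^H+bW_t,\quad t\ge0,
\end{equation}
with $a,b\ne0$. By the binomial formula, the power variations of $M^H$ are linear combinations of the mixed power variations
$$
\sum_{i=0}^{n-1}\left(W_{(i+1)/n}-W_{i/n}\right)^p\left(B^H_{(i+1)/n}-B^H_{i/n}\right)^r .
$$
\citet[Theorem 2.1]{dms} described the weak limits of these sums for all integers $p,r\ge0$ and all $H$. Our aim is to prove their theorem from first principles.

The original proof splits the sum into two parts. One is handled conditionally on $B^H$, by a central limit theorem and the ergodic theorem. For the other it quotes the central limit theorem of \citet{bm}, its logarithmic version, and the non-central limit theorem of \citet{dm} and \citet{taqqu}. Some of the cases follow instead from the vector limit theorems of \citet{arcones}. The Breuer--Major theorem was first proved by Hermite expansions and an analysis of the resulting diagrams; see also \citet{gs}. Its standard modern proof \citep[Chapter~7]{np} combines the Wiener chaos expansion, the fourth moment theorem of \citet{nualpec}, the multivariate extension by \citet{pt}, and estimates of contractions. The non-Gaussian limit then needs a separate argument.

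We use none of these results, and no Hermite polynomials, multiple integrals or conditioning. A cumulant of the mixed variation is a finite sum over connected graphs. From each graph we keep a spanning tree and at most one further edge. The parities of $p$ and $r$ tell us which edges to keep, and this gives three bounds, one for each part of the theorem. The point is that such crude bounds suffice for every $H$, even when the covariance is not summable and even at $H=3/4$. The argument is tailored to powers and does not give the Breuer--Major theorem for general functions.

The individual devices are known. The expression of cumulants through connected graphs is due to \citet{ls}. Bounds by spanning trees are the basis of the weighted dependency graphs of \citet{feray}; for Gaussian diagrams, estimates of this kind can be found in \citet{giorgio} and \citet[Section~2.1]{imz}. Our use of one further edge is a rudimentary form of the H\"older-type inequalities on graphs in \citet{als}, \citet{gass} and \citet{agls}. The passage from cycles to cyclic integrals goes back to \citet{rosenblatt}. What we add is the observation that, in their simplest forms, these devices already prove the whole theorem.

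Section~\ref{main} contains the theorem, its proof and an almost sure bound which follows from it. In Section~\ref{stat} we recall how that bound identifies $H$ in the model \eqref{model}.

\section{Limit behaviour of mixed power variations}\label{main}

Fix integers $p,r\ge0$. For $n\ge1$ and $0\le i\le n-1$ put
$$
\xi_i=n^{1/2}\left(W_{(i+1)/n}-W_{i/n}\right),\qquad
\zeta_i=n^{H}\left(B^H_{(i+1)/n}-B^H_{i/n}\right).
$$
These two Gaussian families are independent, with $\ex{\xi_i\xi_j}=\delta(i-j)$ and $\ex{\zeta_i\zeta_j}=\rho(i-j)$, where
$$
\delta(m)=\mathbf 1_{m=0},\qquad
\rho(m)=\tfrac12\left(\abs{m+1}^{2H}+\abs{m-1}^{2H}\right)-\abs m^{2H}.
$$
We have $\delta\le\abs\rho\le1$, and $\rho=\delta$ for $H=1/2$. For $H\neq1/2$ Taylor's formula gives
\begin{equation}\label{rho}
\rho(m)\sim\alpha_H\abs m^{2H-2},\quad\abs m\to\infty,\qquad\alpha_H=H(2H-1).
\end{equation}
Let $\mu_m$ be the $m$th moment of $N(0,1)$; it is also the number of pairings of $m$ objects. We study
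$$
S_n=S_n^{H,p,r}=\sum_{i=0}^{n-1}\left(\xi_i^p\zeta_i^r-\mu_p\mu_r\right).
$$
The Gaussian limits are described by the constants
$$
\gamma_q=q!\binom rq^2\mu_{r-q}^2,\qquad
\sigma_{p,r}^2=\mu_{2r}\left(\mu_{2p}-\mu_p^2\right),\qquad
\sigma_{H,r}^2=\sum_{\substack{1\le q\le r\\ r-q\text{ even}}}\gamma_q\sum_{m\in\mathbb Z}\rho(m)^q .
$$

For $H>3/4$ the kernel $\abs{s-t}^{2H-2}$ defines a self-adjoint Hilbert--Schmidt operator in $L^2[0,1]$, with eigenvalues $\lambda_j$. The (unnormalized) Rosenblatt variable is $\mathcal R_H=\sum_j\lambda_j(\eta_j^2-1)$, where the $\eta_j$ are independent $N(0,1)$ variables; see \citet{vt}. It is centered, its moment generating function is finite near zero, and its cumulants of order $k\ge2$ are
\begin{equation}\label{ros}
\kappa_k(\mathcal R_H)=2^{k-1}(k-1)!\,c_k,\qquad
c_k=\sum_j\lambda_j^k=\int_{[0,1]^k}\prod_{u=1}^k\abs{t_u-t_{u+1}}^{2H-2}\,dt,
\end{equation}
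where $t_{k+1}=t_1$.

\begin{theorem}\label{thm}
The following limits hold as $n\to\infty$, in law and together with all moments.

Let $p$ and $r\ge2$ be even.
\begin{itemize}
\item For $H\in(0,3/4)$,
\begin{equation}\label{even1}
n^{-1/2}S_n\Rightarrow N\left(0,\sigma_{H,r}^2\mu_p^2+\sigma_{p,r}^2\right).
\end{equation}
\item For $H=3/4$,
\begin{equation}\label{even2}
(n\log n)^{-1/2}S_n\Rightarrow N\left(0,\tfrac9{64}r^2\mu_p^2\mu_r^2\right).
\end{equation}
\item For $H\in(3/4,1)$,
\begin{equation}\label{even3}
n^{1-2H}S_n\Rightarrow\tfrac12 r\mu_p\mu_r\alpha_H\mathcal R_H.
\end{equation}
\end{itemize}

Let $p$ be odd. For every $r\ge0$ and $H\in(0,1)$,
\begin{equation}\label{podd}
n^{-1/2}S_n\Rightarrow N(0,\mu_{2p}\mu_{2r}).
\end{equation}

Let $p$ be even and $r$ be odd.
\begin{itemize}
\item For $H\in(0,1/2]$,
\begin{equation}\label{rodd1}
n^{-1/2}S_n\Rightarrow N\left(0,\sigma_{H,r}^2\mu_p^2+\sigma_{p,r}^2\right).
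\end{equation}
\item For $H\in(1/2,1)$,
\begin{equation}\label{rodd2}
n^{-H}S_n\Rightarrow N\left(0,\mu_p^2\mu_{r+1}^2\right).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The cases and normalizations are those of \citet{dms}. Three constants printed in the arXiv version of that paper need correction, as one sees by taking $p=0$.
\begin{itemize}
\item In \eqref{even1}, $\gamma_{2l}=(r!)^2/\bigl((2l)!\,((r-2l)!!)^2\bigr)$ is printed with $(l!)^2$ in the numerator. For $r=2$, $H=1/2$ this would give the variance $1/2$ instead of $\var\zeta_0^2=2$.
\item In \eqref{even2}, the printed variance is $9/2$ for $r=2$, whereas $\var S_n\sim\frac9{16}n\log n$.
\item In \eqref{rodd1}, the term $q=1$ is omitted. It vanishes for $H<1/2$, when $\sum_m\rho(m)=0$. It is needed for $H=1/2$, since $n^{-1/2}S_n^{1/2,0,1}$ is standard normal.
\end{itemize}
\end{remark}

\begin{proof}
Two classical facts will be used. By the formula of \citet{isserlis}, the mean of a product of centered jointly Gaussian variables is the sum, over all pairings of the factors, of the products of the covariances of the pairs. By the method of moments \citep[Theorems 30.1 and 30.2]{bill}, if all cumulants of $Y_n$ converge to those of $Y$, and the moment generating function of $Y$ is finite near zero, then $Y_n\Rightarrow Y$ together with all moments. Since $S_n$ is centered, for a Gaussian limit it suffices to show that, after normalization, the variance converges and the cumulants of order $k\ge3$ tend to zero.

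\medskip\noindent\emph{The variance.}
Exactly $\gamma_q$ pairings of the factors of $\zeta_i^r\zeta_j^r$ have $q$ pairs joining the two groups, so $\ex{\zeta_i^r\zeta_j^r}=\mu_r^2+\sum_{q=1}^r\gamma_q\rho(i-j)^q$. Multiplying by $\ex{\xi_i^p\xi_j^p}=\mu_p^2+(\mu_{2p}-\mu_p^2)\delta(i-j)$ and summing, we get
\begin{equation}\label{variance}
\var S_n=n\sigma_{p,r}^2+\mu_p^2\sum_{q=1}^r\gamma_qA_{n,q},\qquad
A_{n,q}=\sum_{\abs m<n}(n-\abs m)\rho(m)^q .
\end{equation}
Here $\gamma_q=0$ when $r-q$ is odd. If $\sum_m\abs{\rho(m)}^q<\infty$, then $A_{n,q}/n\to\sum_m\rho(m)^q$.

\medskip\noindent\emph{The cumulants.}
Fix $k\ge2$. Take vertices $1,\dots,k$, each with $p$ legs of type $W$ and $r$ legs of type $B$. A \emph{diagram} is a partition of all legs into pairs of the same type. A pair at a single vertex is a \emph{loop}. The other pairs are \emph{edges}; they form a graph, possibly with parallel edges. Put $w_e=\delta$ for a $W$-edge and $w_e=\rho$ for a $B$-edge. Then
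\begin{equation}\label{diagram}
\kappa_k(S_n)=\sum_{G\text{ connected}}I_n(G),\qquad
I_n(G)=\sum_{i_1,\dots,i_k=0}^{n-1}\ \prod_{e=uv\in G}w_e(i_u-i_v).
\end{equation}
Indeed, Isserlis' formula expresses the mean of any product of the variables $\xi_{i_u}^p\zeta_{i_u}^r$ as a sum over all diagrams, a loop contributing the factor $1$. Sort the diagrams by the partition of the vertices into components. The mean becomes a sum over partitions of products of connected sums, and this is the relation which defines joint cumulants. Multilinearity gives \eqref{diagram}. The number of diagrams does not depend on $n$.

If $T$ is a tree on $\{1,\dots,k\}$ and $f_e\ge0$ are even functions, then summing out the leaves one by one gives
\begin{equation}\label{tree}
\sum_{i_1,\dots,i_k=0}^{n-1}\ \prod_{e=uv\in T}f_e(i_u-i_v)\le n\prod_{e\in T}\ \sum_{\abs m<n}f_e(m).
\end{equation}
Denote
$$
L_n=\sum_{\abs m<n}\abs{\rho(m)},\qquad Q_n=\sum_{\abs m<n}\rho(m)^2 .
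$$
Then $L_n\ge1$, and by \eqref{rho}, $L_n=O(1)$ for $H\le1/2$ and $L_n=O(n^{2H-1})$ for $H>1/2$. Let $G$ be connected. As $\abs{w_e}\le\abs\rho\le1$, in estimating $\abs{I_n(G)}$ we may discard any edges we like. We do this in three ways.

First, keep any spanning tree. By \eqref{tree},
\begin{equation}\label{b1}
\kappa_k(S_n)=O\left(nL_n^{k-1}\right)\quad\text{for all }p,r.
\end{equation}

Second, let $p$ be odd. A loop takes two legs, so every vertex meets a $W$-edge, and the $W$-edges form at most $k/2$ components. Take a spanning tree of each component and join these trees by at most $k/2-1$ $B$-edges of $G$. A $W$-edge contributes $\sum_m\delta(m)=1$ in \eqref{tree}, whence
\begin{equation}\label{b2}
\kappa_k(S_n)=O\left(nL_n^{k/2-1}\right)\quad\text{for odd }p.
\end{equation}

Third, let $p$ and $r$ be even. All degrees are then even, so $G$ has no leaf and is not a tree. Keep the graph $G'$ formed by a spanning tree and one more edge $e$. This edge closes a cycle, possibly of length two; let $e'$ be another edge of that cycle. Both $G'\setminus e$ and $G'\setminus e'$ are spanning trees. The inequality $\abs{w_ew_{e'}}\le w_e^2+w_{e'}^2$ bounds the product over $G'$ by a sum of two products over these trees, each with one factor squared. Thus \eqref{tree} gives
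\begin{equation}\label{b3}
\kappa_k(S_n)=O\left(nQ_nL_n^{k-2}\right)\quad\text{for even }p,r.
\end{equation}

\medskip\noindent\emph{Even $p$ and even $r\ge2$.}
For $H<3/4$ we have $Q_n=O(1)$ and $L_n=o(n^{1/2})$. So \eqref{variance} gives the variance in \eqref{even1}, and \eqref{b3} gives $\kappa_k(S_n)=o(n^{k/2})$ for $k\ge3$.

For $H=3/4$ we have $\rho(m)^2\sim\frac9{64}\abs m^{-1}$. Hence $Q_n\sim\frac9{32}\log n$, $A_{n,2}=nQ_n+O(n)$, and all other terms of \eqref{variance} are $O(n)$. As $\gamma_2=r^2\mu_r^2/2$, we get the variance in \eqref{even2}. Since $L_n=O(n^{1/2})$, \eqref{b3} gives $\kappa_k(S_n)=O(n^{k/2}\log n)=o((n\log n)^{k/2})$ for $k\ge3$.

For $H>3/4$ put $D=2-2H\in(0,1/2)$ and write
\begin{equation}\label{integral}
n^{k(1-2H)}I_n(G)=\int_{[0,1)^k}n^{kD}\prod_{e=uv\in G}w_e\left(\lfloor nt_u\rfloor-\lfloor nt_v\rfloor\right)dt .
\end{equation}
If $s\ne t$ and $m=\lfloor ns\rfloor-\lfloor nt\rfloor$, then $1+\abs m\ge n\abs{s-t}$, so by \eqref{rho}
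$$
n^D\abs{w_e(m)}\le C\abs{s-t}^{-D},\qquad n^D\delta(m)\to0,\qquad n^D\rho(m)\to\alpha_H\abs{s-t}^{-D},
$$
where $C$ depends only on $H$. Attach one factor $n^D$ to each of the $k$ edges of $G'$. The integrand in \eqref{integral} is then dominated by $C^k\prod_{uv\in G'}\abs{t_u-t_v}^{-D}$. This function is integrable by the proof of \eqref{b3} with integrals in place of sums, because $\int_{-1}^1\abs x^{-2D}dx<\infty$.

By dominated convergence, \eqref{integral} tends to zero if $G$ has a $W$-edge or an edge outside $G'$. Otherwise $G$ has exactly $k$ edges and no leaf, so it is a single cycle of $B$-edges, and \eqref{integral} tends to $\alpha_H^kc_k$. To count such diagrams, choose two $B$-legs at each vertex and close the remaining legs into loops, which can be done in $\beta=\binom r2\mu_{r-2}\mu_p=\frac12r\mu_p\mu_r$ ways per vertex. Then join the chosen legs into one cycle, in $(2k-2)(2k-4)\cdots2$ ways. Therefore
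$$
\kappa_k\left(n^{1-2H}S_n\right)\to2^{k-1}(k-1)!\,(\beta\alpha_H)^kc_k=\kappa_k(\beta\alpha_H\mathcal R_H),\quad k\ge2,
$$
by \eqref{ros}. This proves \eqref{even3}.

\medskip\noindent\emph{Odd $p$.}
Here $\mu_p=0$, so $\var S_n=n\mu_{2p}\mu_{2r}$. For every $H$ we have $L_n=o(n)$, and \eqref{b2} gives $\kappa_k(S_n)=o(n^{k/2})$ for $k\ge3$. This proves \eqref{podd}.

\medskip\noindent\emph{Even $p$ and odd $r$.}
For $H\le1/2$ we have $L_n=O(1)$. So \eqref{variance} gives the variance in \eqref{rodd1}, and \eqref{b1} gives $\kappa_k(S_n)=O(n)=o(n^{k/2})$ for $k\ge3$.

For $H>1/2$ we have $A_{n,1}=\var(n^HB_1^H)=n^{2H}$. The other terms of \eqref{variance} are $O(nQ_n)=o(n^{2H})$, because $\rho(m)^2=o(\abs m^{2H-2})$. As $\gamma_1=\mu_{r+1}^2$, we get the variance in \eqref{rodd2}. Finally, \eqref{b1} gives $n^{-kH}\kappa_k(S_n)=O(n^{-(k-2)(1-H)})\to0$ for $k\ge3$.
\end{proof}

Convergence of moments also yields the almost sure estimates of \citet[Proposition 2.1]{dms}. We follow their summation argument, which no longer requires hypercontractivity. For $r\ge1$ let $d_n$ be the quantity by which $S_n$ is divided in Theorem~\ref{thm}, and for $r=0$ let $d_n=n^{1/2}$.

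\begin{proposition}\label{as}
For every $\eps>0$, almost surely $S_n=o(d_nn^\eps)$, $n\to\infty$.
\end{proposition}

\begin{proof}
Each moment of $S_n/d_n$ is bounded in $n\ge2$. For $r\ge1$ this follows from Theorem~\ref{thm}; for $r=0$ the summands are independent and identically distributed, so $\kappa_k(S_n)=O(n)$. For an integer $l\ge1/\eps$ the series $\sum_{n\ge2}\bigl(S_n/(d_nn^\eps)\bigr)^{2l}$ thus has finite mean, and its terms tend to zero almost surely.
\end{proof}

\section{Application to estimation in the mixed model}\label{stat}

Proposition~\ref{as} is the probabilistic input for the consistency results of \citet{dms}. As an illustration we recover their estimator based on the quadratic variation
$$
V_n=\sum_{i=0}^{n-1}\left(M^H_{(i+1)/n}-M^H_{i/n}\right)^2 .
$$

\begin{proposition}
Let $H\in(0,1/2)\cup(1/2,3/4)$. Almost surely, the statistic
$$
\frac12\left(1+\log_2\frac{V_n-V_{2n}}{V_{2n}-V_{4n}}\right)
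$$
is defined for all large $n$ and converges to $H$.
\end{proposition}

\begin{proof}
Expanding the squares, we have
$$
V_n-b^2=a^2n^{1-2H}+a^2n^{-2H}S_n^{H,0,2}+2ab\,n^{-H-1/2}S_n^{H,1,1}+b^2n^{-1}S_n^{H,2,0}.
$$
By Proposition~\ref{as}, the last three terms divided by $n^{1-2H}$ are almost surely $o(n^{-1/2+\eps})$, $o(n^{H-1+\eps})$ and $o(n^{2H-3/2+\eps})$. For small $\eps$ all three exponents are negative. Hence $V_n-V_{2n}\sim a^2(1-2^{1-2H})n^{1-2H}$, and the ratio under the logarithm tends to $2^{2H-1}$.
\end{proof}

\end{document}
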